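\documentclass[aip,cha,10pt,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Kfour}{\mathsf{K}_4}

\begin{document}

\title{Phase Locking with Uncertain Couplings: An Exact Criterion for Series-Parallel Networks and Second-Order Bounds for All Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that each coupling of a Kuramoto network ranges independently over a positive interval. We ask whether every choice of couplings admits a zero-winding phase-locked state whose phase differences obey given limits below $\pi/2$. Ba\v{c}i\'c \emph{et al.}\ recently gave a sufficient condition. We give a condition that is necessary and sufficient on all series-parallel networks, for intervals of any width, and that requires two convex minimizations per edge. On any other network the same test has an explicit error term, which vanishes for almost all data once the intervals are narrow enough. We also determine the extreme phase differences on every network up to an explicit error of order $\delta^2$, where $\delta$ is the relative tolerance. Series-parallel networks are those of treewidth at most two, and we prove that the problem is coNP-hard at treewidth three. On general networks it is NP-hard to reach an error $c_0\delta^2$, for an absolute constant $c_0>0$. On a ladder with $n$ rungs, the earlier condition covers at most a fraction $4/\sqrt{\delta n}$ of the locking range, while the new one covers all of it.
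\end{abstract}

\maketitle

\begin{quotation}
A network of oscillators can lock to a common rhythm if its links are strong enough. When the strength of each link is known only within a tolerance, one would like to examine the most unfavorable combination. In a network with loops this is usually not the one in which all links are weak, because strengthening one link can overload another. We show how to find the most unfavorable combination in rings, ladders, and all other networks built by series and parallel connections. For general networks we estimate its effect with an error that is quadratic in the tolerance, and we prove that a substantially better estimate is computationally hard.
\end{quotation}

\section{Introduction}

Phase-locked states of the Kuramoto model describe synchronized oscillators as well as steady power flow in lossless grids~\cite{dorfler2014}. For known couplings, their existence can be tested by linear approximations and cycle-space conditions~\cite{dorfler2013,jafarpour2019,neupane2026,bacic2026linear}. States with phase differences below $\pi/2$ can be computed by contraction or by convex optimization~\cite{jafarpour2022,hartmann2024,chertkov2026}. Ba\v{c}i\'c \emph{et al.}~\cite{bacic2026uncertain} carried the convex approach over to couplings that are confined to intervals. Their main theorem is a sufficient condition for locking under all admissible couplings. It does not say how much of the true locking range is certified, and they leave the influence of the topology as an open problem.

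Related questions have a long history in circuit theory and network flows. Duffin~\cite{duffin1965} showed that current directions are independent of the resistances exactly in series-parallel networks, and Granot and Veinott~\cite{granot1985} developed the corresponding monotonicity theory for convex-cost flows. Monotonicity has been used for the tolerance analysis of nonlinear circuits~\cite{hasler1993}, and exact operating ranges are known for linear series-parallel circuits~\cite{bryant1994}. For gas networks with uncertain pipe coefficients, robust feasibility has been treated exactly on trees and by polynomial optimization otherwise~\cite{assmann2018}. Enclosures with quadratic excess are a standard theme of interval analysis~\cite{neumaier1990}, where problems for general interval matrices are known to be hard~\cite{poljak1993}.

We combine the classical sign rule with a one-sided flow law that selects the worst couplings by itself. The flow directions need not be known and may reverse within the tolerance range. This turns the sufficient condition of Ref.~\cite{bacic2026uncertain} into a necessary and sufficient one on series-parallel networks, and on all networks for generic data and sufficiently narrow intervals (Theorem~\ref{thm:main}). For arbitrary data we obtain two-sided bounds that are accurate to second order in the tolerance (Theorem~\ref{thm:second}), whereas the width of the earlier bounds can scale as its square root. We then show that the topological restriction and the order of the error are intrinsic (Theorems~\ref{thm:corners} and~\ref{thm:hard}).

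\section{Fundamentals and Background}

Let the network be a connected graph with nodes $\VV$, oriented edges $\EE$, and incidence matrix $\matr E$. The frequencies satisfy $\sum_n\omega_n=0$. Phase-locked states solve
\begin{align}
  \vec\omega=\matr E\matr K\sin(\matr E^\top\vec\theta),
  \label{eq:kuramoto}
\end{align}
where $\matr K$ is the diagonal matrix of couplings. It ranges over the box $\KK$ given by $0<\underline K_a\le K_a\le\overline K_a$. A \emph{corner} of $\KK$ has every coupling at an endpoint. We write
\begin{align*}
  \underline K_a=(1-\delta_a)K^0_a,\qquad
  \overline K_a=(1+\delta_a)K^0_a,\qquad
  \delta=\max_a\delta_a<1 .
\end{align*}
Given limits $0<\gamma_a<\pi/2$, a solution $\vec\theta\in\mathbb R^{\VV}$ is \emph{cohesive} if its phase differences $\vec x=\matr E^\top\vec\theta$ satisfy $|x_a|\le\gamma_a$ on all edges. The phases are real numbers, so these are states of zero winding. The network is \emph{robustly locked} if a cohesive solution exists for every $\matr K\in\KK$.

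For comparison we recall Theorem~3 of Ref.~\cite{bacic2026uncertain}. Take a flow with $\matr E\vec f^\circ=\vec\omega$ and, after reorienting edges, $0\le f^\circ_a<\underline K_a$. Put $\underline g_a=\arcsin(f_a^\circ/\overline K_a)$ and $\overline g_a=\arcsin(f_a^\circ/\underline K_a)$. Let $\matr A_+$ and $\matr A_-$ be the entrywise positive and negative parts of the positive semidefinite matrix
$\matr A=\overline{\matr K}-\overline{\matr K}\matr E^\top(\matr E\overline{\matr K}\matr E^\top)^+\matr E\overline{\matr K}$,
where the superscript $+$ denotes the pseudoinverse. Define
\begin{align*}
  \overline{\vec\kappa}=\tfrac12(\matr A_+\overline{\vec g}-\matr A_-\underline{\vec g}),\qquad
  \underline{\vec\kappa}=\tfrac12(\matr A_+\underline{\vec g}-\matr A_-\overline{\vec g}),\qquad
  \overline\chi_e^2=\tfrac14A_{ee}\big(\overline{\vec g}^\top\matr A_+\overline{\vec g}-\underline{\vec g}^\top\matr A_-\underline{\vec g}\big).
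\end{align*}
Then the network is robustly locked if, for all $e$,
\begin{align}
  f_e^\circ-\overline\kappa_e-\overline\chi_e\ge-\underline K_e\sin\gamma_e,
  \qquad
  f_e^\circ-\underline\kappa_e+\overline\chi_e\le\underline K_e\sin\gamma_e .
  \label{eq:old}
\end{align}

We work with phase differences instead of flows. As in Ref.~\cite{jafarpour2022}, let $\varphi_a$ equal the sine on $[-\gamma_a,\gamma_a]$ and continue it along its tangents. Then $\varphi_a$ is odd, $\cos\gamma_a\le\varphi_a'\le1$, and $\varphi_a'$ has Lipschitz constant $\sin\gamma_a$. For any increasing bijections $h_a:\mathbb R\to\mathbb R$, the equation
\begin{align}
  \vec\omega=\matr E\,\vec h(\matr E^\top\vec\theta)
  \label{eq:general}
\end{align}
is the stationarity condition of $\sum_a\int_0^{x_a}h_a-\vec\omega^\top\vec\theta$. This function is strictly convex and coercive on $\vec 1^\perp$, so Eq.~\eqref{eq:general} determines a unique $\vec x$. We denote it by $\vec x(\matr K)$ when $h_a=K_a\varphi_a$. Within the limits, Eqs.~\eqref{eq:kuramoto} and~\eqref{eq:general} then coincide. Hence a cohesive solution exists exactly if $|x_a(\matr K)|\le\gamma_a$ for all $a$, and it is unique up to a common shift of the phases.

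For positive edge weights $\vec c$ and $\matr C=\operatorname{diag}(\vec c)$, we use the transfer matrix
\begin{align*}
  \matr T(\vec c)=\matr E^\top(\matr E\matr C\matr E^\top)^+\matr E .
\end{align*}
It is symmetric, with $\matr T\matr C\matr T=\matr T$ and $\matr E\matr C\matr T=\matr E$. The entry $T_{ea}$ is the voltage across $a$ when a unit current is driven between the ends of $e$ in a resistor network with conductances $\vec c$. The maximum principle gives $|T_{ea}|\le T_{ee}\le1/c_e$. For any vectors $\vec\Delta$ and $\vec d$,
\begin{align}
  \vec\Delta\in\operatorname{range}\matr E^\top
  \ \text{ and }\ \matr E(\matr C\vec\Delta+\vec d)=\vec 0
  \quad\Longleftrightarrow\quad
  \vec\Delta=-\matr T(\vec c)\vec d .
  \label{eq:response}
\end{align}
Subtracting the equations for $\vec x=\vec x(\matr K)$ and $\vec x'=\vec x(\matr K')$ therefore yields the exact identity
\begin{align}
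  \vec x-\vec x'=-\matr T(\vec c)\vec d,\qquad
  d_a=(K_a-K_a')\varphi_a(x_a'),\qquad
  c_a=K_a\frac{\varphi_a(x_a)-\varphi_a(x_a')}{x_a-x_a'},
  \label{eq:secant}
\end{align}
where the quotient means $\varphi_a'(x_a)$ if $x_a=x_a'$. In particular, $\vec x(\matr K)$ is continuous. With
\begin{align*}
  \underline x_e=\min_{\matr K\in\KK}x_e(\matr K),\qquad
  \overline x_e=\max_{\matr K\in\KK}x_e(\matr K),
\end{align*}
the network is robustly locked if and only if
\begin{align}
  -\gamma_e\le\underline x_e\quad\text{and}\quad\overline x_e\le\gamma_e
  \qquad\forall e\in\EE .
  \label{eq:robust}
\end{align}

We call a network \emph{series-parallel} if it does not contain the complete graph $\Kfour$ as a minor, or equivalently if its treewidth is at most two. In statements on complexity, the numbers $\omega_n$, $\underline K_a$, $\overline K_a$, and $\sin\gamma_a$ are rational and written in binary.

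\section{Rigorous results}

By Eq.~\eqref{eq:robust}, the task is to determine $\underline x_e$ and $\overline x_e$. We need two classical facts on the signs of the transfer matrix~\cite{bollobas1998,duffin1965}. An edge $a$ is \emph{confluent} with $e=(p,q)$ if all simple paths from $p$ to $q$ that contain $a$ traverse it in the same direction.

\begin{thm}[Kirchhoff; Duffin]
\label{thm:classical}
(a) For a spanning tree $\tau$, let $s_a(\tau)$ be $+1$, $-1$, or $0$ according to whether the path from $p$ to $q$ in $\tau$ traverses $a$ forward, backward, or not at all. Then
\begin{align*}
  c_aT_{ea}(\vec c)=\frac{\sum_\tau s_a(\tau)\prod_{b\in\tau}c_b}{\sum_\tau\prod_{b\in\tau}c_b}.
\end{align*}
(b) All pairs of edges are confluent if and only if the network is series-parallel.
\end{thm}

Thus, if $a$ is confluent with $e$, the sign of $T_{ea}(\vec c)$, which may be zero, does not depend on $\vec c$. If it is not, the numerator is a nonzero polynomial in $\vec c$, because every simple path extends to a spanning tree.

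Our first result holds on all networks and uses only the state at the center of the box. Let $\vec x^0=\vec x(\matr K^0)$, $f_a^0=K_a^0\varphi_a(x_a^0)$, $c_a^0=K_a^0\varphi_a'(x_a^0)$, and $\matr T^0=\matr T(\vec c^0)$. Define
\begin{align*}
  \lambda_e&=\sum_a\delta_a|T^0_{ea}f_a^0|,\qquad
  D=\sum_a\frac{(\delta_af_a^0)^2}{\underline K_a\cos\gamma_a},\\
  \rho_e&=\Big(D\sum_a\frac{(\delta_ac_a^0T^0_{ea})^2}{\underline K_a\cos\gamma_a}\Big)^{1/2}
  +\frac D2\max_a\big(|T^0_{ea}|\tan\gamma_a\big).
\end{align*}

\begin{thm}[Second-order bounds]
\label{thm:second}
For every network and every edge $e$,
\begin{align}
  |\overline x_e-(x_e^0+\lambda_e)|\le\rho_e,\qquad
  |\underline x_e-(x_e^0-\lambda_e)|\le\rho_e .
  \label{eq:second}
\end{align}
With $\gamma=\max_a\gamma_a$ and $S_e^2=T^0_{ee}\sum_a(f_a^0)^2/K_a^0$, we have
\begin{align}
  \rho_e\le\frac{\delta^2}{(1-\delta)\cos\gamma}\Big(S_e+\frac{\tan\gamma}{2}S_e^2\Big).
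  \label{eq:rho}
\end{align}
If the central state is cohesive and $\Lambda=\max_e\sum_a|T^0_{ea}|K_a^0$ satisfies $6\delta\Lambda^2\le1$, then Eq.~\eqref{eq:second} also holds with $6\delta^2\Lambda^3$ in place of $\rho_e$.
\end{thm}

\begin{proof}
Fix $\matr K\in\KK$, and put $\vec\Delta=\vec x(\matr K)-\vec x^0$ and $d_a=(K_a-K_a^0)\varphi_a(x_a^0)$. The change of the flow lies in $\ker\matr E$ and is therefore orthogonal to $\vec\Delta$:
\begin{align*}
  \sum_aK_a\big[\varphi_a(x_a^0+\Delta_a)-\varphi_a(x_a^0)\big]\Delta_a=-\sum_ad_a\Delta_a .
\end{align*}
We have $\varphi_a'\ge\cos\gamma_a$ and $|d_a|\le\delta_a|f_a^0|$. The Cauchy--Schwarz inequality gives
\begin{align}
  \sum_aK_a\cos\gamma_a\,\Delta_a^2\le D .
  \label{eq:energy}
\end{align}
Define the remainder $\vec r(\vec\Delta)$ by $K_a\varphi_a(x_a^0+\Delta_a)-f_a^0=c_a^0\Delta_a+d_a+r_a$. Equation~\eqref{eq:response} and Taylor's theorem show that
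\begin{align}
  \vec\Delta=-\matr T^0(\vec d+\vec r),\qquad
  |r_a|\le\delta_ac_a^0|\Delta_a|+\tfrac12K_a\sin\gamma_a\,\Delta_a^2 .
  \label{eq:taylor}
\end{align}
Multiply the bound on $|r_a|$ by $|T^0_{ea}|$ and sum over $a$. By Eq.~\eqref{eq:energy}, with Cauchy--Schwarz for the first term, $|(\matr T^0\vec r)_e|\le\rho_e$. As $\matr K$ ranges over $\KK$, the linear term $-(\matr T^0\vec d)_e$ ranges exactly over $[-\lambda_e,\lambda_e]$. This proves Eq.~\eqref{eq:second}. Equation~\eqref{eq:rho} follows from $c_a^0\le K_a^0$, $\sum_ac_a^0(T^0_{ea})^2=T^0_{ee}$, and $|T^0_{ea}|\le T^0_{ee}$.

For the last claim, note that $\Lambda\ge1$, since $\matr T^0\matr C^0$ is a nonzero projector. Cohesiveness gives $\|\matr T^0\vec d\|_\infty\le\delta\Lambda$. For any vector $\vec\Delta$ in the cube $\|\vec\Delta\|_\infty\le2\delta\Lambda$, we have $|r_a|\le K_a^0(\delta|\Delta_a|+\Delta_a^2)$, and hence
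\begin{align*}
  \|\matr T^0\vec r(\vec\Delta)\|_\infty\le2\delta^2\Lambda^2+4\delta^2\Lambda^3\le6\delta^2\Lambda^3\le\delta\Lambda .
\end{align*}
The map $\vec\Delta\mapsto-\matr T^0(\vec d+\vec r(\vec\Delta))$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point there. By Eq.~\eqref{eq:response} and uniqueness, this point is $\vec x(\matr K)-\vec x^0$, and we conclude as before.
\end{proof}

Consequently, $|x_e^0|+\lambda_e+\rho_e\le\gamma_e$ on all edges is sufficient for robust locking, and $|x_e^0|+\lambda_e-\rho_e\le\gamma_e$ is necessary. The variant with $\Lambda$ follows the fixed-point technique of Refs.~\cite{neumaier1990,jafarpour2019} and has no explicit dependence on the network size.

We next construct the worst couplings. Let $I_a$ be any closed intervals containing $[\underline x_a,\overline x_a]$. One may take $I_a=\mathbb R$, or the intervals with endpoints $x_a^0\pm(\lambda_a+\rho_a)$ from Theorem~\ref{thm:second}. Put
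\begin{align*}
  \underline c_a=\underline K_a\min_{I_a}\varphi_a',\quad
  \overline c_a=\overline K_a\max_{I_a}\varphi_a',\quad
  \hat c_a=\frac{\overline c_a+\underline c_a}{2},\quad
  \eta=\max_a\frac{\overline c_a-\underline c_a}{\overline c_a+\underline c_a}<1,
\end{align*}
and $\hat{\matr T}=\matr T(\hat{\vec c})$. Now fix an edge $e$. Let $\sigma_a=1$ if $\hat T_{ea}\ge0$ and $\sigma_a=-1$ otherwise. The set of \emph{undecided} edges is
\begin{align*}
  U_e=\Big\{a:\ a\text{ is not confluent with }e\text{ and }|\hat T_{ea}|<\eta\big(\hat T_{ee}\hat T_{aa}\big)^{1/2}\Big\}.
\end{align*}
We introduce the one-sided flow laws
\begin{align}
  h_a^\pm(x)=
  \begin{cases}
    \underline K_a\varphi_a(x)&\text{if }\pm\sigma_ax\ge0,\\
    \overline K_a\varphi_a(x)&\text{otherwise.}
  \end{cases}
  \label{eq:onesided}
\end{align}
They are increasing bijections, so each choice of sign defines a convex problem~\eqref{eq:general}. Let $\vec x^\pm$ be its solution, which depends on $e$, and set
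\begin{align*}
  X_e^\pm=x_e^\pm,\qquad
  \Gamma_e^\pm=\frac{\eta}{1-\eta^2}\Big(\hat T_{ee}\sum_{a\in U_e}\frac{(\overline K_a-\underline K_a)^2\varphi_a(x_a^\pm)^2}{\hat c_a}\Big)^{1/2}.
\end{align*}

\begin{thm}[Extremal couplings]
\label{thm:extremal}
For every network and every edge $e$, the numbers $X_e^\pm$ are values of $x_e(\matr K)$ at corners of $\KK$, and
\begin{align*}
  X_e^+\le\overline x_e\le X_e^++\Gamma_e^+,\qquad
  X_e^--\Gamma_e^-\le\underline x_e\le X_e^- .
\end{align*}
If $U_e$ is empty, the range of $x_e$ over $\KK$ is exactly $[X_e^-,X_e^+]$.
\end{thm}

\begin{proof}
Let $K_a'=\underline K_a$ if $\sigma_ax_a^+\ge0$ and $K_a'=\overline K_a$ otherwise. Then $h_a^+(x_a^+)=K_a'\varphi_a(x_a^+)$. Hence $\vec x^+=\vec x(\matr K')$ and $X_e^+\le\overline x_e$. For any $\matr K\in\KK$, Eq.~\eqref{eq:secant} and the choice of $\matr K'$ give
\begin{align}
  x_e(\matr K)-X_e^+=-\sum_a\big(\sigma_aT_{ea}(\vec c)\big)(\sigma_ad_a),\qquad
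  0\le\sigma_ad_a\le(\overline K_a-\underline K_a)|\varphi_a(x_a^+)| .
  \label{eq:comparison}
\end{align}
Both $x_a(\matr K)$ and $x_a^+$ lie in $I_a$, so $|c_a/\hat c_a-1|\le\eta$.

We compare $\matr T(\vec c)$ with $\hat{\matr T}$ by the argument behind Wielandt's inequality. Let $\matr P=[(\matr E\hat{\matr C}\matr E^\top)^+]^{1/2}\matr E$. On $\vec 1^\perp$, the matrix $\matr P\hat{\matr C}\matr P^\top$ is the identity, so the spectrum of $\matr B=\matr P\matr C\matr P^\top$ lies in $[1-\eta,1+\eta]$. The spectrum of $(1-\eta^2)\matr B^{-1}$ lies in the same interval. This matrix therefore differs from the identity by a matrix $\matr Z$ of spectral norm at most $\eta$. Since $\matr T(\vec c)=\matr P^\top\matr B^{-1}\matr P$ and $\hat{\matr T}=\matr P^\top\matr P$, the numbers $y_a=(\matr P^\top\matr Z\matr P)_{ae}$ satisfy
\begin{align*}
  (1-\eta^2)T_{ea}(\vec c)=\hat T_{ea}+y_a,\qquad
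  y_a^2\le\eta^2\hat T_{ee}\hat T_{aa},\qquad
  \sum_a\hat c_ay_a^2\le\eta^2\hat T_{ee}.
\end{align*}
For $a\notin U_e$ we obtain $\sigma_aT_{ea}(\vec c)\ge0$. This follows from Theorem~\ref{thm:classical}(a) if $a$ is confluent with $e$, and from $|y_a|\le|\hat T_{ea}|$ otherwise. For $a\in U_e$ we have $-\sigma_aT_{ea}(\vec c)\le|y_a|/(1-\eta^2)$. Inserting these bounds into Eq.~\eqref{eq:comparison} and applying Cauchy--Schwarz yields $x_e(\matr K)-X_e^+\le\Gamma_e^+$.

For $\vec x^-$ the numbers $\sigma_ad_a$ are nonpositive, and the same argument gives $x_e(\matr K)-X_e^-\ge-\Gamma_e^-$. The last claim follows from continuity.
\end{proof}

The proof allows $U_e$ to be replaced by any larger set, so one may skip the test for confluence. We can now state the main result.

\begin{thm}[Exact criterion for robust phase locking]
\label{thm:main}
Consider the condition
\begin{align}
  -\gamma_e\le X_e^-\quad\text{and}\quad X_e^+\le\gamma_e\qquad\forall e\in\EE .
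  \label{eq:criterion}
\end{align}
\begin{enumerate}
\item[(a)] On every network, Eq.~\eqref{eq:criterion} is necessary for robust locking. It is sufficient if it holds with $X_e^\pm\pm\Gamma_e^\pm$ in place of $X_e^\pm$.
\item[(b)] On a series-parallel network, Eq.~\eqref{eq:criterion} is necessary and sufficient for all frequencies, limits, and coupling intervals. All $\underline x_e$ and $\overline x_e$ can be computed within $2^{-k}$ in time polynomial in $k$ and the input length.
\item[(c)] Fix any network and any limits, and take the intervals $I_a$ from Theorem~\ref{thm:second}. For almost all $(\matr K^0,\vec\omega)$ there is a $\delta_*>0$, depending on these data, such that Eq.~\eqref{eq:criterion} is necessary and sufficient whenever $\delta<\delta_*$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:extremal} and Eq.~\eqref{eq:robust}.

In (b), all sets $U_e$ are empty by Theorem~\ref{thm:classical}(b). The signs $\sigma_a$ can be read off from the rational matrix $\matr T(\vec 1)$. The laws $h_a^\pm$ have slopes between $\underline K_a\cos\gamma_a$ and $\overline K_a$. With one phase fixed, the convex function associated with Eq.~\eqref{eq:general} is thus strongly convex with a Lipschitz gradient, and both constants have polynomially bounded logarithms. It can be evaluated to any precision in polynomial time. The ellipsoid method~\cite{gls1988} therefore approximates its minimizer within the stated time.

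For (c), call the central data exceptional if $T^0_{ea}=0$ for some pair that is not confluent. For fixed $\vec\theta^0$, the exceptional $\matr K^0$ are zeros of finitely many nonzero polynomials, by Theorem~\ref{thm:classical}(a). By Fubini's theorem, the exceptional pairs $(\matr K^0,\vec\theta^0)$ form a null set. The map $(\matr K^0,\vec\theta^0)\mapsto(\matr K^0,\vec\omega)$ is a $C^1$ bijection of $(0,\infty)^\EE\times\vec 1^\perp$, so their image is null as well. For all other data, let $\delta\to0$. The intervals $I_a$ shrink to $x_a^0$, so $\hat{\matr T}\to\matr T^0$ and $\eta\to0$. Hence all $U_e$ are eventually empty.
\end{proof}

There is no need to know $\delta_*$, since emptiness of $U_e$ can be checked directly. If Eq.~\eqref{eq:criterion} fails, the construction supplies a corner that has no cohesive state.

For wide intervals on a general network, we do not claim that a single application of (a) is always stronger than Eq.~\eqref{eq:old}. It can, however, be refined. On all sub-boxes of $\KK$, the number $\eta$ stays away from $1$, the weights $\hat c_a$ stay away from $0$, and $\vec x^\pm$ stays bounded. Thus $\Gamma_e^\pm$ tends to zero uniformly if we subdivide only the intervals of edges that are not confluent with $e$. Finitely many subdivisions therefore refute every network that is not robustly locked, and certify every network that satisfies Eq.~\eqref{eq:robust} strictly.

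The remaining two theorems show what changes beyond series-parallel networks. Their proofs use the limit $\gamma_*=\arcsin(4/5)$ and the angle $\beta$ with $\sin\beta=20/101$ and $\cos\beta=99/101$. Note that $2\beta<\gamma_*$.

\begin{thm}[Corners]
\label{thm:corners}
A network is series-parallel if and only if, for all frequencies, limits, and coupling intervals, every $\underline x_e$ and every $\overline x_e$ is attained at a corner of $\KK$.
\end{thm}

\begin{proof}
Theorems~\ref{thm:classical} and~\ref{thm:extremal} give one direction. For the other, set all limits to $\gamma_*$ and start with $\Kfour$. Give its nodes $p,q,v,v'$ the phases $\beta,-\beta,0,\beta$. Let $K_a^0=1/\cos x_a^0$, and define $\vec\omega$ by Eq.~\eqref{eq:kuramoto}. Only the coupling of $(v',v)$ is uncertain, through a factor $1+t$ with $|t|\le\delta$.

Let $e=(p,q)$. Since $\vec c^0=\vec 1$, the entry $T^0_{ea}$ is zero on $(v',v)$ and equals $1/4$ on $(p,v)$, $(v,q)$, $(p,v')$, and $(v',q)$. By Eq.~\eqref{eq:taylor}, $\Delta_a=\pm\frac t4\tan\beta+O(t^2)$ on these four edges, and $\Delta_e=O(t^2)$. On edges with fixed coupling, $r_a=-\frac12\tan x_a^0\,\Delta_a^2+O(|t|^3)$. Using Eq.~\eqref{eq:taylor} again gives
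\begin{align*}
  \Delta_e=\frac{t^2\tan^2\beta}{128}\,(2\tan\beta+\tan2\beta)+O(|t|^3).
\end{align*}
For small $\delta$, the value of $x_e$ at $t=0$ is thus strictly below its values at both corners.

Now let the network have a $\Kfour$ minor. Being connected, it can be partitioned into four connected, pairwise adjacent node sets. Give a spanning tree of each set the coupling $M$. Give one edge between each pair of sets the data above, and all other edges the coupling $1/M$. Place each of the four frequencies on one node of its set, and zero elsewhere. Flow runs from higher to lower phase, so it is acyclic and at most $\|\vec\omega\|_1$ on each edge. As $M\to\infty$, the phase differences therefore tend to zero on the trees and stay bounded on the six chosen edges. They are then bounded on all edges, and the flows on the weak edges tend to zero. Summing Eq.~\eqref{eq:general} over each set shows that every limit point solves the problem on $\Kfour$. By uniqueness, the values of $x_e$ at $t=0,\pm\delta$ converge, and the strict inequalities persist for large $M$.
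\end{proof}

For the complexity of the problem we rely on two known results. First, it is NP-complete to decide whether given positive integers can be split into two groups of equal sum~\cite{karp1972}. Second, for some absolute constant, it is NP-hard to estimate the size of a maximum cut in a $3$-regular graph within that relative error~\cite{berman1999,alimonti2000}.

\begin{thm}[Hardness]
\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for every fixed rational $\delta\in(0,1)$, for networks with all $\delta_a\in\{0,\delta\}$.
\begin{enumerate}
\item[(a)] Deciding robust locking is coNP-hard, even if the deletion of two nodes leaves a tree, so that the treewidth is at most three. Unless $\mathrm P=\mathrm{NP}$, the running time in Theorem~\ref{thm:main}(b) cannot be achieved on these networks.
\item[(b)] On general networks, computing $\overline x_e$ within $c_0\delta^2$ is NP-hard, even if all limits equal $\gamma_*$, the network is robustly locked, and $S_e\le1$.
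\end{enumerate}
\end{thm}

\begin{proof}
We build a network in which $x_e$ approximates a prescribed quadratic form in the uncertain couplings.

\emph{Construction.} Let $H$ be an oriented graph with positive integer node weights $W_v$ and edge weights $\ell_a$, such that $\sum_{a\ni v}\ell_a\le W_v$. Each node has a type, $+$ or $-$. Put $W=\sum_vW_v$ and let $\varepsilon>0$ be rational. The network contains the nodes of $H$ and the following parts.
\begin{itemize}
\item Two nodes $p,q$ are joined by the edge $e=(p,q)$ of coupling $W$.
\item Each node $v$ of type $+$ lies on a path $p,v,q$ with couplings $W_v,W_v$.
\item Each node $v$ of type $-$ lies on a path $p,p_v,v,q_v,q$ with couplings $2W_v,W_v,W_v,2W_v$.
\item Each edge $a=(v,v')$ of $H$ is replaced by a node $m_a$, an edge $(m_a,v)$ of coupling $\ell_a$, and an edge $(m_a,v')$ of uncertain coupling $\varepsilon\ell_a(1+\delta t_a)$, where $|t_a|\le1$.
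\end{itemize}
All limits equal $\gamma_*$, and we drop the index of $\varphi$. The central phases are $\beta$ at $p$, $q_v$, and $m_a$, they are $-\beta$ at $q$ and $p_v$, and they are $0$ at the nodes of $H$. Equation~\eqref{eq:kuramoto} at $\vec t=\vec 0$ defines rational frequencies.

\emph{Balance equations.} Shift the phases so that $\theta_p=-\theta_q=\vartheta$, and write $u_v=\theta_v$. The two halves of the path through $v$ have phase drops $\vartheta-u_v$ and $\vartheta+u_v$. A half with drop $s$ carries the extra flow $W_vG_v(s)$ relative to the central state. Here $G_v=G_\pm$ according to the type, with
\begin{align*}
  G_+(s)=\varphi(s)-\sin\beta,\qquad
  G_-^{-1}(j)=\varphi^{-1}(\sin2\beta+j/2)+\varphi^{-1}(j-\sin\beta).
\end{align*}
Both functions $G_\pm$ vanish at $\beta$, are smooth near $\beta$, and have slopes in $[2/5,1]$. Their curvatures are opposite, because $G_+''(\beta)=-\sin\beta$ and
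\begin{align*}
  (G_-^{-1})''(0)=\frac{\sin2\beta}{4\cos^32\beta}-\frac{\sin\beta}{\cos^3\beta}<0.13-0.21<0 .
\end{align*}
The rational constants $C_\pm=-G_\pm''(\beta)/(4G_\pm'(\beta)^2)$ thus satisfy $C_-<0<C_+$.

Let $\zeta_a$ be the extra flow from $v$ through $m_a$ to $v'$, and let $Y_v$ be the net inflow of $\vec\zeta$ at $v$. The balance at $m_a$, the balance at $v$, and the mean of the balances at $p$ and $q$ read
\begin{gather}
  \zeta_a/\ell_a=\sin\beta-\varphi(\theta_{m_a}-u_v)
  =\varepsilon\big[(1+\delta t_a)\varphi(\theta_{m_a}-u_{v'})-\sin\beta\big],
  \label{eq:bal1}\\
  Y_v/W_v=G_v(\vartheta+u_v)-G_v(\vartheta-u_v),
  \label{eq:bal2}\\
  0=\varphi(2\vartheta)-\sin2\beta+\sum_v\frac{W_v}{2W}\big[G_v(\vartheta+u_v)+G_v(\vartheta-u_v)\big].
  \label{eq:bal3}
\end{gather}

\emph{Expansion.} All implied constants below are absolute. Put $\mu=\max_a|\zeta_a|/\ell_a$, so that $|Y_v|\le\mu W_v$. Equation~\eqref{eq:bal2} gives $u_v=O(\mu)$. Equation~\eqref{eq:bal3} then gives $\vartheta=\beta+O(\mu)$, and the first equality in Eq.~\eqref{eq:bal1} gives $\theta_{m_a}=\beta+O(\mu)$. The second equality becomes
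\begin{align*}
  \zeta_a/\ell_a=\varepsilon\delta t_a\sin\beta+O(\varepsilon\mu).
\end{align*}
If $\varepsilon$ is below an absolute constant, it follows that $\mu\le2\varepsilon\delta$. All phases are then within $O(\varepsilon\delta)$ of their central values, so the network is robustly locked and $x_e>0$. Moreover,
\begin{align}
  Y_v=\varepsilon\delta\big[J_v(\vec t)\sin\beta+O(\varepsilon W_v)\big],
  \label{eq:inflow}
\end{align}
where $J_v(\vec t)$ is the net inflow at $v$ of the flow $(\ell_at_a)$ on $H$. Note that $|J_v|\le W_v$.

Let $\Psi(s)=\varphi(2s)-\sin2\beta+\sum_vW_vG_v(s)/W$, so that $\Psi(\beta)=0$ and $1\le\Psi'\le3$. Taylor expansion of Eqs.~\eqref{eq:bal2} and~\eqref{eq:bal3} gives
\begin{align*}
  u_v=\frac{Y_v}{2W_vG_v'(\beta)}+O(\mu^2),\qquad
  \Psi(\vartheta)=-\sum_v\frac{W_v}{2W}G_v''(\beta)u_v^2+O(\mu^3).
\end{align*}
Hence $\vartheta-\beta=O(\mu^2)$ and $\Psi(\vartheta)=\Psi'(\beta)(\vartheta-\beta)+O(\mu^4)$. Using $x_e=2\vartheta$ and Eq.~\eqref{eq:inflow}, we arrive at
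\begin{align}
  x_e=2\beta+\varepsilon^2\delta^2\Big[\frac{\nu\,Q(\vec t)}{W}+O(\varepsilon)\Big],
  \qquad
  Q(\vec t)=\sum_vC_v\frac{J_v(\vec t)^2}{W_v},
  \label{eq:quadratic}
\end{align}
uniformly in $\vec t$. Here $C_v=C_\pm$ according to the type. The rational number $\nu=\sin^2\beta/\Psi'(\beta)$ lies between two positive absolute constants.

\emph{Part (a).} Given positive integers $b_1,\dots,b_n$ with sum $B$, let $H$ be a star oriented away from its center. The center has type $-$ and weight $B$. Leaf $i$ has type $+$, and both the leaf and its edge have weight $b_i$. Deleting $p$ and $q$ leaves a tree. We have $W=2B$ and
\begin{align*}
  Q(\vec t)=C_+\sum_ib_it_i^2-\frac{|C_-|}{B}\Big(\sum_ib_it_i\Big)^2 .
\end{align*}
If an equal split exists, then $\max Q=C_+B$. Otherwise every sum $\sum_i\pm b_i$ has modulus at least $1$. With $\xi=\sum_ib_i(1-|t_i|)$, we then have $\sum_ib_it_i^2\le B-\xi$ and $|\sum_ib_it_i|\ge1-\xi$. Distinguishing $\xi\ge1/2$ from $\xi<1/2$ gives
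\begin{align*}
  \max Q\le C_+B-\min\{C_+/2,\ |C_-|/(4B)\}.
\end{align*}
Choose $\varepsilon=\varepsilon_1/B^2$ with a small absolute constant $\varepsilon_1$. By Eq.~\eqref{eq:quadratic}, the values of $\overline x_e$ in the two cases are separated by a known interval whose length is at least a constant times $\delta^2B^{-6}$. An estimate of $\overline x_e$ with $O(\log B)$ correct bits thus distinguishes the cases. We can also find, in polynomial time, an angle with rational sine inside the interval. Lower the limit of $e$ to this angle. By uniqueness of cohesive solutions, the network is now robustly locked exactly if no equal split exists.

\emph{Part (b).} Let $H$ be $3$-regular with $n$ nodes, all of type $+$, and take $W_v=3$ and $\ell_a=1$. Then $Q$ is convex, so its maximum is attained at a sign vector $\vec t$, that is, at an orientation of $H$. If the orientation has $s$ sources and sinks in total, then $\sum_vJ_v^2=n+8s$.

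Let $\operatorname{mc}(H)$ be the size of a maximum cut, which leaves $k=3n/2-\operatorname{mc}(H)$ edges uncut. We claim that $\max s=n-k$. Orient the edges of a maximum cut from the first side to the second, and the others arbitrarily. Every node is then a source or a sink, except possibly the heads of uncut edges on the first side and the tails of uncut edges on the second. So $\max s\ge n-k$. Conversely, given an orientation, put the nodes of out-degree at least two on the first side. Map each uncut edge to its head if it lies on the first side, and to its tail otherwise. This map is injective and avoids sources and sinks, so $k\le n-s$.

Equation~\eqref{eq:quadratic} now gives
\begin{align*}
  \overline x_e=2\beta+\varepsilon^2\delta^2\Big[\frac{\nu C_+}{9}\Big(\frac{8\operatorname{mc}(H)}{n}-3\Big)+O(\varepsilon)\Big].
\end{align*}
Since $\operatorname{mc}(H)\ge3n/4$, an estimate of $\overline x_e$ within $\varepsilon^3\delta^2$ determines $\operatorname{mc}(H)$ with relative error $O(\varepsilon)$. This is NP-hard for a small absolute constant $\varepsilon$, and we set $c_0=\varepsilon^3$. Finally, $\sum_aK_a^0\le4W$ and $T^0_{ee}\le1/(W\cos2\beta)$, so $S_e^2\le4\sin^22\beta/\cos2\beta<1$.
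\end{proof}

For $\delta\le1/2$, Eq.~\eqref{eq:rho} gives $\rho_e\le\frac{50}{9}\delta^2$ on the networks described in (b). An error of $6\delta^2$ is therefore attainable there in polynomial time, while $c_0\delta^2$ is not, unless $\mathrm P=\mathrm{NP}$. In this sense the order of Theorem~\ref{thm:second} is optimal. Part (a) relies on numbers written in binary and does not exclude coarser approximations at bounded treewidth.

The construction also shows that testing all corners is not a valid test of robust locking in general. Let $H$ be a single edge of weight $1$, between a node of type $-$ with weight $1$ and a node of type $+$ with weight above $C_+/|C_-|$. Then $Q$ is a negative multiple of $t^2$. For small $\varepsilon$ and a suitable $\gamma_e$, this network of seven nodes has a cohesive state at both ends of its only uncertain interval, but none at the midpoint.

\section{Examples and applications}

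\subsection{A ladder with uniform tolerances}

Consider a ladder with $n\ge2$ rungs, with frequency $\Omega>0$ at each node of the upper rail and $-\Omega$ at each node of the lower rail. All couplings lie in $[1-\delta,1+\delta]$, and all limits equal $\gamma$. The ladder is series-parallel, so Eq.~\eqref{eq:criterion} describes its whole locking range. That range is
\begin{align}
  \Omega\le(1-\delta)\sin\gamma .
  \label{eq:ladder}
\end{align}
Necessity is clear, since the rungs carry the total flow $n\Omega$. For sufficiency, let $u_i$ be the phase difference across rung $i$. The two rail edges between rungs $i$ and $i+1$ carry opposite flows. Hence the moduli of their phase differences add up to $|u_i-u_{i+1}|$, and the upper flow runs from the larger $u$ to the smaller. The rung with the largest $u_i$ therefore carries at most $\Omega$, and the one with the smallest carries at least $\Omega$. So $0<u_i\le\gamma$ for all $i$, and the rails obey their limits too.

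We compare this with Eq.~\eqref{eq:old} for an arbitrary admissible $\vec f^\circ$. Since $\matr A$ is positive semidefinite and $\vec 0\le\underline{\vec g}\le\overline{\vec g}$,
\begin{align*}
  \overline{\vec g}^\top\matr A_+\overline{\vec g}-\underline{\vec g}^\top\matr A_-\underline{\vec g}
  \ge\overline{\vec g}^\top\matr A_+\overline{\vec g}-\underline{\vec g}^\top\matr A_+\underline{\vec g}
  \ge\sum_aA_{aa}\big(\overline g_a^2-\underline g_a^2\big).
\end{align*}
Here $\matr A/(1+\delta)$ is the orthogonal projector onto the cycle space. Every edge lies on a cycle of length four, so $A_{aa}\ge1/4$. The function $\arcsin^2s-s^2$ increases on $[0,1]$, which gives $\overline g_a^2-\underline g_a^2\ge4\delta(f_a^\circ)^2$. The rungs alone contribute at least $n\Omega^2$ to $\sum_a(f_a^\circ)^2$. Altogether,
\begin{align*}
  \overline\chi_e\ge\tfrac14\Omega\sqrt{\delta n}.
\end{align*}
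Because $\overline\kappa_e\ge\underline\kappa_e$, Eq.~\eqref{eq:old} requires $\overline\chi_e\le(1-\delta)\sin\gamma$. It thus certifies at most the fraction $4/\sqrt{\delta n}$ of the range~\eqref{eq:ladder}, whatever approximation is used. For fixed $n$, its error bars have width at least of order $\sqrt\delta$, while the true ranges have width $O(\delta)$.

\subsection{State-dependent and adaptive couplings}

Let the couplings be a continuous function $\matr K(\vec x)$ with values in $\KK$. As in Ref.~\cite{bacic2026uncertain}, Brouwer's theorem provides a fixed point of the map $\matr K'\mapsto\matr K(\vec x(\matr K'))$ on $\KK$. It gives a cohesive state if the network is robustly locked. Constant functions are a special case. On series-parallel networks, Eq.~\eqref{eq:criterion} is therefore necessary and sufficient for the existence of a cohesive state under all such state dependences.

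If the form of the dependence is known, the enclosing box can be avoided. In the Hebbian model studied in Ref.~\cite{bacic2026uncertain}, equilibria solve Eq.~\eqref{eq:general} with
\begin{align*}
  h_a(x)=(k_a+\alpha_a\cos x)\sin x .
\end{align*}
Let the parameters range independently over $0<\underline k_a\le k_a\le\overline k_a$ and $0\le\underline\alpha_a\le\alpha_a\le\overline\alpha_a$. Assume that $k_a\cos\gamma_a+\alpha_a\cos2\gamma_a>0$ throughout, which is a rearrangement of the stability condition given there. Then $h_a$ is strictly increasing on $[-\gamma_a,\gamma_a]$, and we continue it with slope one. In Eq.~\eqref{eq:onesided}, use the law with parameters $(\underline k_a,\underline\alpha_a)$ in the first case and $(\overline k_a,\overline\alpha_a)$ in the second.

On a series-parallel network, with the signs $\sigma_a$ taken from $\matr T(\vec 1)$, a cohesive equilibrium then exists for all admissible parameters if and only if Eq.~\eqref{eq:criterion} holds. Indeed, $\vec x^+$ is the solution for an admissible choice of parameters. For any other choice, Eq.~\eqref{eq:response} gives $\vec x-\vec x^+=-\matr T(\vec c)\vec d$. Here $c_a>0$ is a secant slope of $h_a$, and $d_a=h_a(x_a^+)-h_a^+(x_a^+)$. Since $\sigma_ad_a\ge0$ and $\sigma_aT_{ea}(\vec c)\ge0$, we get $x_e\le X_e^+$. The bound $x_e\ge X_e^-$ follows in the same way.

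\section{Conclusion}

For independent coupling intervals and zero-winding states with phase limits below $\pi/2$, robust phase locking has an exact criterion on series-parallel networks. On other networks the criterion is exact whenever no edge is undecided, and the extreme phase differences are always known to second order in the tolerance. The results also identify the role of the topology. A $\Kfour$ minor is precisely what allows an extreme phase difference to leave the corners of the box, and the decision problem is coNP-hard from treewidth three on.

Two restrictions remain. Correlated couplings, such as those produced by uncertain bus voltages, are covered only through an enclosing box, so our conditions are merely sufficient for them. Phase lags and Ohmic losses break the antisymmetry of the edge flows on which Eq.~\eqref{eq:secant} rests, and we do not know an exact criterion in that case.

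\end{document}
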